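\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\title{The Price of Separate Estimation for High-dimensional\\ Differential Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential co-expression networks are often obtained by analyzing two populations separately and comparing the results. We determine what this costs, up to logarithmic factors, when the rows of the difference of two $p\times p$ correlation matrices lie in an $\ell_q$ ball of radius $s$ and the matrices are otherwise arbitrary. Upper bounds assume sub-Gaussian marginals, lower bounds hold for Gaussian data, and $n$ is the smaller sample size. Among all estimators that subtract a function of one sample from a function of the other, the minimax squared Frobenius risk is $\min\{ps\,n^{-(2-q)/4},p^2/n\}$. In high dimensions this is the rate of direct estimation with $n$ replaced by $\sqrt n$. For known $s$ and $q$ it is attained by a convex program that extracts a stable sparse part from any correlation matrix. Under the squared spectral norm the risk is $\min\{s^2,p^2/n\}$, which trivial estimators attain. We then allow arbitrary procedures in which the two studies exchange $b$ bits per variable. If $\log p\lesssim n\le p$ and $s(nb)^{q/4}\log^3p\lesssim b\le n$, the minimax rates under the Frobenius and matrix $\ell_1$ norms are those of direct estimation with $n$ replaced by $\sqrt{nb}$. A single message and a shared random seed suffice.
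\end{abstract}

\section{Introduction}

A change in the correlation between two genes can reveal a disease mechanism that leaves their mean expression levels untouched. Such changes are often few, while the correlation structure they modify is dense. Suppose that $\X^{(1)}$ and $\X^{(2)}$ are independent i.i.d.\ samples, of sizes $n_1$ and $n_2$, from $p$-variate populations with correlation matrices $R_1$ and $R_2$. Write $n=\min(n_1,n_2)$ and let $\C$ be the set of all $p\times p$ correlation matrices. Cai and Zhang (2016) studied estimation of $D=R_1-R_2$ over
\[
\G_q(s)=\Big\{(R_1,R_2)\in\C\times\C:\ \max_i\sum_j|D_{ij}|^q\le s\Big\},\qquad 0\le q<1,
\]
where $0^0=0$. They thresholded the difference of the sample correlation matrices. Under moment and growth conditions they obtained the minimax rates
\begin{equation}\label{eq:direct}
ps\Big(\frac{\log p}{n}\Big)^{1-q/2}\qquad\text{and}\qquad s^2\Big(\frac{\log p}{n}\Big)^{1-q},
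\end{equation}
the first for the squared Frobenius norm and the second for the squared spectral and matrix $\ell_1$ norms.

The main message of their paper is that $D$ should be estimated directly, because separate analyses of the two populations appear to need structure in $R_1$ and $R_2$. The evidence is a simulation involving particular competitors. Oyen et al.\ (2013) reach a similar conclusion, also by experiment, for graphical models. This leaves open whether the failure belongs to those competitors or to separate analysis itself. The distinction matters whenever a study releases a network, or another short summary, in place of its data.

In this paper we answer the question in two forms. All rates in this introduction are up to logarithmic factors. Upper bounds assume sub-Gaussian marginals and lower bounds hold for Gaussian data.

First, call an estimator {\em separate} if it has the form
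\begin{equation}\label{eq:sep}
\hat D=f_1(\X^{(1)})-f_2(\X^{(2)}),
\end{equation}
where $f_1$ and $f_2$ are arbitrary matrix-valued functions. They need not estimate $R_1$ and $R_2$. Under the spectral norm the pessimistic view is correct: no separate estimator improves on the better of the zero matrix and the raw sample difference. Under the Frobenius norm it is correct for all entrywise rules, but it is false in general. The minimax risk of separate estimators is
\[
\min\Big\{ps\Big(\frac1{\sqrt n}\Big)^{1-q/2},\ \frac{p^2}{n}\Big\}.
\]
Thus the error per row can tend to zero with no structure at all in $R_1$ and $R_2$, even if $\log p$ grows as a small power of $n$. The price is that $n^2$ observations do the work of $n$.

Second, we drop the form \eqref{eq:sep} and limit only the information that passes between the studies, to $b$ bits per variable. Suppose that $\log p\lesssim n\le p$, that $b\le n$, and that the budget is large enough to list the detectable changes, in the sense of \eqref{eq:budget}. Then the minimax rates under the Frobenius and matrix $\ell_1$ norms are \eqref{eq:direct} with $n$ replaced by $\sqrt{nb}$. So a summary can be worth far more than the $b$ observations that would fit in it. On the other hand, in this range the direct rate requires a summary essentially as large as the smaller data set, even if the other study knows its correlation matrix exactly.

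The main tool for the first result is deterministic. We construct a map $T$ on all of $\C$ such that $T(R)$ is sparse, follows sparse changes of $R$, and hardly responds to small dense changes. Sparse plus low-rank methods (Chandrasekaran et al., 2011; Fan, Liao and Mincheva, 2013) recover a sparse part when a model, with incoherence or pervasiveness conditions, says that one exists. Here there is no such model, and positive semi-definiteness is the only property used.

Several ingredients come from earlier work. Matrix entropy is a familiar regularizer in online prediction (Hazan, Kale and Shalev-Shwartz, 2012). Stable approximation of many marginals at once is the theme of private data release (Hardt and Rothblum, 2010; Dwork, Nikolov and Talwar, 2015). Our lower bounds for \eqref{eq:sep} trade bias against variance through the Cram\'er--Rao inequality, in the manner of Low (1995) and Derumigny and Schmidt-Hieber (2023). On the communication side, Andoni, Malkin and Nosatzki (2018) showed that larger samples reduce the communication needed to compare two discrete distributions. Dagan and Shamir (2018) studied detection of one correlation against an identity background, with all machines sampling the same population. Neither treats an unknown dense correlation background. A linear sketch of the sample correlation matrix (Charikar, Chen and Farach-Colton, 2004) guarantees squared entrywise error $p/(nb)$, and sending observations gives $1/b$. Our procedure gives $1/\sqrt{nb}$.

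Section \ref{sec:proc} constructs the separate estimator and Section \ref{sec:theory} gives its properties and the lower bounds. Section \ref{sec:bits} treats estimation from a summary. Proofs are collected in the Appendix.

\section{Separate Estimation of the Differential Correlation Matrix}\label{sec:proc}

We write $\|\cdot\|$, $\|\cdot\|_{\ell_1}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral norm, the largest absolute column sum, the Frobenius norm and the largest absolute entry. Clipping to $[-a,a]$ is denoted by $[\,\cdot\,]_a$ and acts on matrices entrywise. Throughout, $n,p\ge2$, $1\le s\le p-1$, and
\[
L=2\log(np).
\]
The sample correlation matrices are $\hat R_1,\hat R_2\in\C$. A variable with zero sample variance is treated as uncorrelated with the others.

We begin with the idea. Thresholding $\hat R_t$ fails because a dense background leaves about $p^2$ noisy entries above the threshold. One should first subtract a fitted background $S\in\C$. To keep $S$ from absorbing sparse changes we penalize it by the entropy
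\[
H(S)={\rm tr}\{(I+S)\log(I+S)\}.
\]
The range of $H$ on $\C$ is only of order $p\log p$, so the penalty cannot force many large residuals. A single fit, however, faces a conflict. With a quadratic loss, a large change in one entry drags the fit along. With a robust loss, the fit is free to drift on the entries with large residuals, and those are the entries we report. We therefore use a chain of fits at decreasing scales, each of which may correct its predecessor only by an amount of its own scale.

Define
\[
\sigma(t)=\frac1L\log\big(1+e^{L(t-1)}\big),\qquad
\nu(u,v)=\sum_{w=u,\,v,\,u-v,\,u+v}\big(\sqrt{1+w^2}-1\big),\qquad \phi=\sigma\circ\nu .
\]
The loss $\phi$ is convex, almost flat near the origin, and has a bounded gradient. It keeps its curvature across the axes and the diagonals, however far from the origin. Fix an integer $K\ge2$ and $\mu>0$, and put $a_k=2^{2-k}$ and $\rho=a_K$. For $R\in\C$, let $(S_0,\ldots,S_K)$ be the unique minimizer over $\C^{K+1}$ of the strictly convex function
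\begin{equation}\label{eq:program}
\sum_{k=1}^Ka_k^2\sum_{i,j}\phi\Big(\frac{(R-S_{k-1})_{ij}}{a_k},\frac{(R-S_k)_{ij}}{a_k}\Big)+\mu\sum_{k=0}^Ka_k^2H(S_k).
\end{equation}
The {\em sparse part} of $R$ is
\begin{equation}\label{eq:T}
T(R)=R-S_0-\sum_{k=1}^K[S_k-S_{k-1}]_{3a_k}-[R-S_K]_\rho .
\end{equation}
Each study computes the sparse part of its own sample correlation matrix, and the estimator is
\[
\hat D^{\rm sep}=T(\hat R_1)-T(\hat R_2).
\]
If $L^5\le\sqrt n$, we take the smallest $K$ with $a_K^2\le L^5/\sqrt n$ and set $\mu=s\rho^{-q}\sqrt n/L$. Otherwise we set $\hat D^{\rm sep}=0$. The two studies need to agree only on $n$, $s$ and $q$.

\section{Theoretical Properties}\label{sec:theory}

For the upper bounds on risk we assume that there are constants $\eta,K_0>0$ with
\begin{equation}\label{eq:subg}
\E\exp\Big\{\eta\,\frac{(X_i^{(t)}-\E X_i^{(t)})^2}{\Var X_i^{(t)}}\Big\}\le K_0,\qquad 1\le i\le p,\quad t=1,2.
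\end{equation}
The positive constants $c,C$ depend at most on $\eta$ and $K_0$, and may change between occurrences. In the lower bounds the populations are $N(0,R_1)$ and $N(0,R_2)$, and the constants are absolute.

\subsection{Stability of the Sparse Part}

\begin{theorem}[Stability]\label{th:stable}
Let $K\ge2$, $\kappa=s\rho^{-q}$ and $\mu\ge\kappa$. For every $R\in\C$, the matrix $T(R)$ has at most $CK\mu pL$ nonzero entries. Suppose that $R,R'\in\C$ and $R-R'=D+E$, where $D$ is symmetric, $\|D\|_\infty\le2$ and $\max_i\sum_j|D_{ij}|^q\le s$. Then
\[
\|T(R)-T(R')-D\|_F^2\le Cp\Big\{\kappa\rho^2+K^2L^2\Big(\frac{\kappa^2}{\mu}+\mu L\|E\|_\infty^2\Big)\Big\}.
\]
\end{theorem}

For the identity map the error would be $\|E\|_F^2$, which can be of order $p^2\|E\|_\infty^2$. The theorem replaces one factor $p$ by the free parameter $\mu$, at the cost of a bias of order $\kappa^2/\mu$ per row.

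\subsection{Rate Optimality among Separate Estimators}

\begin{theorem}[Upper bound]\label{th:upper}
Under \eqref{eq:subg},
\[
\sup_{\G_q(s)}\E\|\hat D^{\rm sep}-D\|_F^2\le Cps\Big(\frac{L^5}{\sqrt n}\Big)^{1-q/2}.
\]
\end{theorem}

Two trivial estimators are also separate. The sample difference $\hat R_1-\hat R_2$ has squared Frobenius risk, and hence squared spectral risk, at most $Cp^2/n$. The zero matrix has squared spectral risk at most $4s^2$.

\begin{theorem}[Lower bound]\label{th:lower}
For Gaussian data, every separate estimator satisfies
\begin{align}
\sup_{\G_q(s)}\E\|\hat D-D\|_F^2&\ge c\min\Big\{ps\Big(\frac1{\sqrt n}\Big)^{1-q/2},\ \frac{p^2}n\Big\},\label{eq:lowF}\\
\sup_{\G_q(s)}\E\|\hat D-D\|^2&\ge \frac{c}{\log^2n}\min\Big\{s^2,\ \frac{p^2}n\Big\}.\label{eq:lowS}
\end{align}
The bound \eqref{eq:lowS} also holds for the matrix $\ell_1$ norm.
\end{theorem}

Up to logarithmic factors, the right sides of \eqref{eq:lowF} and \eqref{eq:lowS} are therefore the minimax risks of separate estimation. The Frobenius rate changes form at $p\asymp sn^{(2+q)/4}$. Below this dimension the sample difference is optimal, and above it $\hat D^{\rm sep}$ is.

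The joint treatment of the entries in \eqref{eq:program} cannot be avoided. Call a separate estimator {\em entrywise} if the $(i,j)$ entries of $f_1$ and $f_2$ use only the observations of variables $i$ and $j$.

\begin{proposition}\label{pr:entry}
For Gaussian data, every entrywise separate estimator satisfies
\[
\sup_{\G_q(s)}\E\|\hat D-D\|_F^2\ge c\min\{ps,\ p^2/n\}.
\]
\end{proposition}

\begin{remark}{\rm
With fixed thresholding constants, the competitors simulated by Cai and Zhang (2016), including the one built on Cai and Liu (2011), are entrywise. For $p\ge ns$ their maximum risk is at least of the order of that of the zero matrix. In contrast, $p^{-1}\E\|\hat D^{\rm sep}-D\|_F^2\to0$ uniformly over $\G_q(s)$ when $s$ is bounded and $\log p=o(n^{1/10})$.}
\end{remark}

\section{A Related Problem: Estimation from a Summary}\label{sec:bits}

One might hope to escape Theorem \ref{th:lower} by comparing two networks in a cleverer way than subtraction. We now allow any comparison. Site $t$ holds $\X^{(t)}$, and the two sites share a random seed independent of the data. A {\em $b$-bit procedure} exchanges at most $pb$ bits in total, in any number of rounds. One site, designated in advance, then computes $\hat D$ from the messages and its own full sample. Put
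\[
n_b=\sqrt{nb},
\]
and suppose that, for a sufficiently large constant $C_1$,
\begin{equation}\label{eq:budget}
C_1L^3s\,n_b^{q/2}\le b\le n .
\end{equation}
A row of $D$ has at most $sn_b^{q/2}$ entries larger than $n_b^{-1/2}$ in absolute value. Apart from logarithms, the first inequality says that the budget suffices to list them. For $q=0$ the condition is $C_1L^3s\le b\le n$.

The procedure rests on an approximate factorization
\[
R\approx A^2-I+Y,
\]
in which the rows of $A$ have bounded length and both $A$ and $Y$ respond weakly to dense noise. Site 1 sends random linear measurements of its pair $(A,Y)$. Site 2 subtracts the same measurements of the pair belonging to its current guess of $\hat R_1$, so that only the small discrepancy has to be estimated. It then improves its guess by thresholding and moves to a finer scale. The details are in the proof of the next theorem.

\begin{theorem}[Upper bound]\label{th:bitsU}
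Under \eqref{eq:subg} and \eqref{eq:budget}, there is a $b$-bit procedure, consisting of one message from site 1 to site 2 and not depending on $s$ or $q$, such that
\[
\sup_{\G_q(s)}\E\|\hat D-D\|_F^2\le Cps\Big(\frac{L^3}{n_b}\Big)^{1-q/2},\qquad
\sup_{\G_q(s)}\E\|\hat D-D\|_{\ell_1}^2\le Cs^2\Big(\frac{L^3}{n_b}\Big)^{1-q}.
\]
The second bound also holds for the spectral norm, and $\E\|\hat D-D\|_\infty^2\le CL^3/n_b$ on $\G_q(s)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{th:bitsL}
Suppose that $L\le n\le p$, $1\le b\le n$ and $s\le n_b^{1-q/2}$. For Gaussian data, every $b$-bit procedure satisfies
\[
\sup_{\G_q(s)}\E\|\hat D-D\|_F^2\ge\frac{c\,ps}{L^2}\Big(\frac1{n_b}\Big)^{1-q/2},\qquad
\sup_{\G_q(s)}\E\|\hat D-D\|_{\ell_1}^2\ge\frac{c\,s^2}{L^2}\Big(\frac1{n_b}\Big)^{1-q}.
\]
This remains true if the site with the larger sample knows its correlation matrix.
\end{theorem}

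Condition \eqref{eq:budget} implies the conditions on $b$ and $s$ in Theorem \ref{th:bitsL}. Hence the two theorems match up to powers of $L$ whenever \eqref{eq:budget} holds and $L\le n\le p$. In particular, for $q=0$, a summary of $ps$ bits times a power of $L$ is again worth only about $\sqrt n$ observations, however it is built and used.

\begin{remark}{\rm
Some questions remain open. The powers of $L$ are not optimized, and we make no claim about performance at moderate sample sizes. The spectral norm rate of $b$-bit procedures is determined here only for $q=0$ and bounded $s$, where it follows from $\|M\|^2\ge\|M\|_F^2/p$.}
\end{remark}

\section*{Appendix: Proofs}

We use two standard facts. First, under \eqref{eq:subg}, Bernstein's inequality for the sample moments gives
\[
{\rm pr}\{|(\hat R_t-R_t)_{ij}|>x\}\le Ce^{-cn_tx^2},\qquad x>0;
\]
see the Appendix of Cai and Zhang (2016). This yields the bound $Cp^2/n$ for the sample difference. It also shows that, with probability at least $1-e^{-5L}$,
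\begin{equation}\label{eq:conc}
\|\hat R_1-\hat R_2-D\|_\infty\le\delta:=C\sqrt{L/n}.
\end{equation}
Second, a $d\times m$ matrix with independent centered entries of sub-Gaussian norm at most $a$ has spectral norm at most
\begin{equation}\label{eq:rm}
Ca(\sqrt d+\sqrt m+u)
\end{equation}
with probability at least $1-2e^{-u^2}$. The same holds for a symmetric matrix with such entries on and above the diagonal (Vershynin, 2018, Section 4.4).

For $\Lambda>0$, call $(S,Y)$ a {\em $\Lambda$-pair} if $S\in\C$, $Y$ is symmetric, and $\ip{\Lambda\nabla H(S)-Y}{Q-S}\ge0$ for all $Q\in\C$. This is the optimality condition for minimizing $\Lambda H$ plus a loss whose gradient at $S$ is $-Y$.

\begin{lemma}\label{lm:entropy}
Let $(S,Y)$ and $(S',Y')$ be $\Lambda$-pairs, and put $A=(I+S)^{1/2}$ and $A'=(I+S')^{1/2}$. For every $R\in\C$ and every matrix $U$,
\begin{align}
\ip{Y}{R-S}&\le2\Lambda pL,\label{eq:e1}\\
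\ip{Y-Y'}{S-S'}&\ge4\Lambda\|A-A'\|_F^2,\label{eq:e2}\\
|\ip{U}{S-S'}|&\le2\sqrt{2p}\,\|U\|\,\|A-A'\|_F.\label{eq:e3}
\end{align}
\end{lemma}

\pf{Lemma \ref{lm:entropy}}
On $\C$ we have $0\le H\le2p\log(1+p)\le 2pL$. Convexity gives $\ip Y{R-S}\le\Lambda\{H(R)-H(S)\}$, which proves \eqref{eq:e1}.

Let $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$ be the eigenpairs of $I+S$ and $I+S'$. Adding the two defining inequalities, with $Q=S'$ and $Q=S$, gives
\[
\ip{Y-Y'}{S-S'}\ge\Lambda\sum_{i,j}\ip{u_i}{u_j'}^2(\log\lambda_i-\log\lambda_j')(\lambda_i-\lambda_j').
\]
By the Cauchy--Schwarz inequality, $(\log x-\log y)(x-y)\ge(\int_y^xt^{-1/2}dt)^2=4(\sqrt x-\sqrt y)^2$. This proves \eqref{eq:e2}. Finally, \eqref{eq:e3} follows from $S-S'=A(A-A')+(A-A')A'$ and $\|A\|_F^2=\|A'\|_F^2=2p$. \quad$\square$

\pf{Theorem \ref{th:stable}} We proceed in four steps.

{\em 1. Properties of the loss.} Direct calculation gives
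\[
0<\sigma'\le\min(1,L\sigma),\qquad 0<\sigma''\le L\sigma',\qquad \sigma(0)\le1/p,\qquad \sigma(t)\ge t-1,
\]
and $\sigma'(t)\ge1/2$ for $t\ge1$. The gradient and Hessian of $\nu$ are bounded. Hence $\phi$ is positive, convex and even in each argument, with $|\nabla\phi|\le C$ and $\|\nabla^2\phi\|\le CL\min(1,L\phi)$. Put $\bar\phi=\min(1,\phi)$ and
\[
g(u,v)=[v-u]_3+[u]_2-[v]_1,\qquad \beta(z,z')=\ip{\nabla\phi(z)-\nabla\phi(z')}{z-z'}.
\]
We claim that for all $z,z'\in\mathbb R^2$,
\begin{align}
|\nabla\phi(z)-\nabla\phi(z')|&\le CL|z-z'|^q,\qquad |\bar\phi(z)-\bar\phi(z')|\le C|z-z'|^q,\label{eq:p1}\\
|\nabla\phi(z)-\nabla\phi(z')|^2&\le CL^2\{\bar\phi(z)+\bar\phi(z')\}\beta(z,z'),\label{eq:p2}\\
\{g(z)-g(z')\}^2&\le C\beta(z,z').\label{eq:p3}
\end{align}
The bounds \eqref{eq:p1} hold because both functions are bounded and Lipschitz. Let $w=z-z'$ and let $M$ be the average of $\nabla^2\phi$ over the segment from $z'$ to $z$. Then $\beta(z,z')=w^\top Mw$ and $|Mw|^2\le\|M\|\,w^\top Mw$. The maximum of $\phi$ on the segment is attained at an endpoint, so \eqref{eq:p2} follows.

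For \eqref{eq:p3}, note that $g=0$ on the square $\max(|u|,|v|)<1$. Outside this square, convexity of $x\mapsto\sqrt{1+x^2}$ gives $\nu\ge3(\sqrt2-1)>1.2$. There $\sigma'(\nu)\ge1/2$, and so
\[
2\,w^\top\nabla^2\phi\,w\ge\frac{w_1^2}{(1+u^2)^{3/2}}+\frac{w_2^2}{(1+v^2)^{3/2}}+\frac{(w_1-w_2)^2}{\{1+(u-v)^2\}^{3/2}}.
\]
Almost everywhere on the segment, the derivative of $g$ in the direction $w$ is bounded in absolute value by
\[
|w_1|1_{\{|u|\le2\}}+|w_2|1_{\{|v|\le1\}}+|w_1-w_2|1_{\{|u-v|\le3\}},
\]
and it vanishes inside the square. Its square is therefore at most $Cw^\top\nabla^2\phi\,w$. Integrating along the segment proves \eqref{eq:p3}.

{\em 2. Few entries are active.} Let $z_k=(R-S_{k-1},R-S_k)/a_k$, regarded as a matrix of points in $\mathbb R^2$. We suppress the indices $i,j$. By optimality in \eqref{eq:program}, $(S_k,Y_k)$ is a $\mu a_k^2$-pair, where
\[
Y_k=a_k\,\partial_2\phi(z_k)+a_{k+1}\,\partial_1\phi(z_{k+1})
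\]
and the terms involving $z_0$ or $z_{K+1}$ are omitted. Since $\phi$ is convex and even in each argument, $u\,\partial_1\phi(u,v)\ge0$ and $v\,\partial_2\phi(u,v)\ge0$. Each of the two terms of $Y_k$ thus contributes a nonnegative amount to $\ip{Y_k}{R-S_k}$. Applying \eqref{eq:e1} at levels $k-1$ and $k$ gives $\sum_{i,j}\ip{z_k}{\nabla\phi(z_k)}\le10\mu pL$. Since $\phi(z)\le\phi(0)+\ip z{\nabla\phi(z)}$ and $\mu\ge\kappa\ge1$,
\begin{equation}\label{eq:active}
\sum_{i,j}\phi(z_k)\le11\mu pL,\qquad 1\le k\le K.
\end{equation}

For $x=(x_0,\ldots,x_K)$, put $\Psi(x)=x_0+\sum_{k=1}^K[x_k-x_{k-1}]_{3a_k}-[x_K]_\rho$. Then $T(R)=\Psi(x)$ entrywise, with $x_k=R-S_k$. Telescoping shows that
\begin{equation}\label{eq:tele}
\Psi(x)=\sum_{k=1}^Ka_k\,g(x_{k-1}/a_k,\,x_k/a_k)\qquad\text{if } |x_0|\le a_0=4.
\end{equation}
If $g(z)\ne0$, then $\phi(z)\ge0.2$. So \eqref{eq:active} and \eqref{eq:tele} prove the bound on the number of nonzero entries.

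{\em 3. Comparison of the two programs.} Use primes for the objects belonging to $R'$. Put $\Delta_k=S_k-S_k'$ and $\alpha_k=\|(I+S_k)^{1/2}-(I+S_k')^{1/2}\|_F$. Summing \eqref{eq:e2} over the levels gives
\begin{equation}\label{eq:mono}
4\mu\sum_{k=0}^Ka_k^2\alpha_k^2\le\sum_{k=1}^Ka_k\sum_{i,j}\ip{\nabla\phi(z_k)-\nabla\phi(z_k')}{(\Delta_{k-1},\Delta_k)}.
\end{equation}
We split the gradient difference at the point $z_k''=z_k-(D,D)/a_k$.

By \eqref{eq:p1}, each coordinate of $\nabla\phi(z_k)-\nabla\phi(z_k'')$ is a symmetric matrix whose absolute row sums are at most $CLsa_k^{-q}\le CL\kappa$. Its spectral norm obeys the same bound. By \eqref{eq:e3}, this part contributes to the right side of \eqref{eq:mono} at most
\[
CL\kappa\sqrt p\sum_{k=0}^Ka_k\alpha_k\le4\mu\sum_{k=0}^Ka_k^2\alpha_k^2+\frac{CKpL^2\kappa^2}{\mu}.
\]
For the other part, write $\beta_k=\beta(z_k'',z_k')$ and note that $(\Delta_{k-1},\Delta_k)=(E,E)-a_k(z_k''-z_k')$. By \eqref{eq:p2}, in each entry,
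\begin{align*}
a_k\ip{\nabla\phi(z_k'')-\nabla\phi(z_k')}{(\Delta_{k-1},\Delta_k)}
&\le\sqrt2\,a_k\|E\|_\infty|\nabla\phi(z_k'')-\nabla\phi(z_k')|-a_k^2\beta_k\\
&\le CL^2\|E\|_\infty^2\{\bar\phi(z_k'')+\bar\phi(z_k')\}-\tfrac12a_k^2\beta_k .
\end{align*}
By \eqref{eq:p1} and \eqref{eq:active}, $\sum_{i,j}\{\bar\phi(z_k'')+\bar\phi(z_k')\}\le22\mu pL+Cp\kappa\le C\mu pL$. Substituting both parts in \eqref{eq:mono}, we obtain
\begin{equation}\label{eq:energy}
\sum_{k=1}^Ka_k^2\sum_{i,j}\beta_k\le CKpL^2\Big(\frac{\kappa^2}\mu+\mu L\|E\|_\infty^2\Big).
\end{equation}

{\em 4. Conclusion.} Let $x_k''=x_k-D$. This shift does not affect the differences $x_k-x_{k-1}$, so entrywise
\[
|\Psi(x)-\Psi(x'')-D|=\big|[x_K]_\rho-[x_K-D]_\rho\big|\le\min(|D|,2\rho).
\]
The squares of these entries sum to at most $4ps\rho^{2-q}=4p\kappa\rho^2$. Since $|x_0''|\le4$, \eqref{eq:tele} and \eqref{eq:p3} give $\{\Psi(x'')-\Psi(x')\}^2\le CK\sum_ka_k^2\beta_k$. Summing over the entries and using \eqref{eq:energy} completes the proof. \quad$\square$

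\pf{Theorem \ref{th:upper}}
If $L^5>\sqrt n$, the claim follows from $\|D\|_F^2\le4ps$. Otherwise $2\le K\le CL$, $\mu\ge\kappa$, and $L^5/(4\sqrt n)<\rho^2\le L^5/\sqrt n$. On the event \eqref{eq:conc}, Theorem \ref{th:stable} with $R=\hat R_1$ and $R'=\hat R_2$ bounds the loss by
\[
Cp\kappa\big(\rho^2+K^2L^3/\sqrt n\big)\le Cps\rho^{2-q}.
\]
By \eqref{eq:T}, $\|T(R)\|_\infty\le C$ for all $R$. The complementary event therefore contributes at most $Cp^2e^{-5L}$, which is negligible. \quad$\square$

\pf{Theorem \ref{th:lower}}
By symmetry let $n_1=n$. Let $\RR<\infty$ be the maximum risk in any one of the three norms.

We first reduce the dimension. Take a $p_0$-variate Gaussian vector, repeat each coordinate $w$ times, where $wp_0\le p$, and append independent standard normal coordinates. Average $f_1$ and $f_2$ over the $w\times w$ blocks and integrate out the appended coordinates. This gives a separate estimator in dimension $p_0$ whose risk over $\G_q(s/w)$ is at most $\RR_0=\RR/w^2$. Denote its first component by $f$ and put $F(R)=\E_Rf$. Jensen's inequality at the pairs $(R,R')$ and $(R',R')$ gives, in the norm under consideration,
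\begin{equation}\label{eq:bias}
\text{the norm of } F(R)-F(R')-(R-R') \text{ is at most }2\sqrt{\RR_0},\qquad (R,R')\in\G_q(s/w).
\end{equation}
The samples are independent and $(R,R)$ is always in the class. So the risk also bounds the variance of $f$ at {\em every} $R$, in the sense used below.

{\em 1. Frobenius norm.} Here $\sum_{i,j}\Var_Rf_{ij}\le\RR_0$ for every $R$. For a small constant $c_1\le1/4$, put
\[
x=c_1n^{-1/4},\qquad w=\min\{\lfloor s(2x)^{-q}\rfloor,\lfloor p/2\rfloor\}.
\]
Let $d$ be the largest even integer not exceeding $\min(2\sqrt n,p/w)$, and let $p_0=d\lfloor p/(wd)\rfloor\ge p/(2w)$. Take $R=I+\theta$, where $\theta$ is block diagonal with independent $d\times d$ blocks. Each block is uniformly distributed over the symmetric matrices with zero diagonal, entries in $[-x,x]$ and spectral norm at most $1/2$. We regard $F$ as a function of $\theta$.

The pairs of indices within blocks split into $d-1$ perfect matchings of the $p_0$ indices. One of them, $\mathcal M$, satisfies
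\[
\sum_{e\in\mathcal M}\E\Var_\theta f_e\le\RR_0/(d-1).
\]
Call a block {\em free} if its norm is at most $1/4$ after its entries in $\mathcal M$ are set to zero. For independent uniform entries this event has probability at least $1/2$, by \eqref{eq:rm} and the choice of $c_1$. It implies the norm constraint, so its probability under our prior is also at least $1/2$. Given the entries outside $\mathcal M$, the entries of $\mathcal M$ in free blocks are independent and uniform on $[-x,x]$. Denote the set of their positions by $\mathcal F$, and redraw them to obtain $\theta'$. Then $(I+\theta,I+\theta')\in\G_q(s/w)$ and
\[
\Gamma:=\E\sum_{e\in\mathcal M}(\theta_e-\theta_e')^2\ge p_0x^2/6 .
\]
By \eqref{eq:bias}, conditional independence and integration by parts,
\begin{align*}
\Gamma-2\sqrt{\RR_0\Gamma}&\le\E\sum_{e\in\mathcal M}\{F_e(\theta)-F_e(\theta')\}(\theta_e-\theta_e')\\
&=2\,\E\sum_{e\in\mathcal F}F_e(\theta)\theta_e=\E\sum_{e\in\mathcal F}(x^2-\theta_e^2)\frac{\partial F_e}{\partial\theta_e}.
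\end{align*}
Since $R\succeq I/2$, the Fisher information for $\theta_e$ is at most $4n$. The Cram\'er--Rao inequality gives $|\partial F_e/\partial\theta_e|\le2(n\Var_\theta f_e)^{1/2}$. The last display is therefore at most $2x^2(np_0\RR_0/d)^{1/2}$. Hence $\RR_0\ge\Gamma/16$ or $\RR_0\ge cp_0d/n$. In either case
\[
\RR\ge cpw\min(x^2,d/n)\ge c\min(pw/\sqrt n,\ p^2/n).
\]
As $w\ge c\min(sn^{q/4},p)$, this proves \eqref{eq:lowF}.

{\em 2. Spectral and matrix $\ell_1$ norms.} Put $w=\min(\lfloor s\rfloor,\lfloor p/2\rfloor)$. Let $m=2^J$ be the largest power of two not exceeding $\min\{\sqrt n,p/(2w)\}$, and let $p_0=2m$. For $0\le l\le m$, define
\[
(M_l)_{ij}=1_{\{i\oplus j<l\}},\quad 0\le i,j<m,\qquad P=\sum_{k=0}^JM_{2^k},\qquad
R^{(l)}=\frac1{2(J+1)}\begin{pmatrix}2P&M_l\\M_l&2P\end{pmatrix},
\]
where $\oplus$ is bitwise addition modulo two. Each $M_{2^k}$ is block diagonal with blocks of ones. The set $\{0,\ldots,l-1\}$ is a disjoint union of dyadic intervals of distinct lengths. For such an interval $\mathcal I$, of length $2^k$, let $Q_{ij}=1_{\{i\oplus j\in\mathcal I\}}$. The matrix with diagonal blocks $M_{2^k}$ and off-diagonal blocks $Q$ is the indicator of an equivalence relation, so it is positive semi-definite. It follows that every $R^{(l)}$ is a correlation matrix. Consecutive ones differ in one entry per row, by at most $1/2$, so they form a pair in $\G_q(s/w)$.

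Let $u,v$ be the unit vectors proportional to the indicators of the two halves of the coordinates. Then $|u^\top Mv|\le\min(\|M\|,\|M\|_{\ell_1})$ for all $M$, and $\Var_R(u^\top fv)\le\RR_0$ for all $R$. Summing \eqref{eq:bias} along the path gives
\[
u^\top\{F(R^{(m)})-F(R^{(0)})\}v\ge\frac m{2(J+1)}-2m\sqrt{\RR_0}.
\]
Now join the endpoints by the segment $(1-t)R^{(0)}+tR^{(m)}$. The span of $u$ and $v$ is invariant, and nothing changes on its orthogonal complement. Within the span only the correlation changes, and it equals $tm/(4m-2)\le1/2$. The Fisher information for $t$ is thus at most $4n$, and the left side above is at most $2\sqrt{n\RR_0}$. Since $m\le\sqrt n$, we obtain $\RR\ge cw^2m^2/(n\log^2n)$. As $wm\ge c\min(s\sqrt n,p)$, this proves \eqref{eq:lowS}. \quad$\square$

\pf{Proposition \ref{pr:entry}}
Let $\RR$ be the maximum risk. The mean of $(f_1)_{ij}$ is a function $F_{ij}(r)$ of the correlation $r$ of variables $i$ and $j$ alone. Assume $n_1=n$ and put $m_{ij}=F_{ij}(1/2)-F_{ij}(0)$. Apply the bivariate Cram\'er--Rao inequality for $0\le r\le1/2$, and sum the variances at the matrix whose off-diagonal entries all equal $r$. This gives $\sum_{i\ne j}m_{ij}^2\le n\RR$.

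Next, form at random as many disjoint groups of $\lfloor s\rfloor+1$ variables as possible. Let $R$ have correlation $1/2$ within groups and $0$ otherwise. Each pair shares a group with probability at least $cs/p$. Averaging \eqref{eq:bias}, with $w=1$ and $R'=I$, gives $\sum_{i\ne j}(m_{ij}-1/2)^2\le Cp\RR/s$. Adding the two bounds yields $p(p-1)/8\le(n+Cp/s)\RR$. \quad$\square$

\medskip
For Theorem \ref{th:bitsU} we use the norm
\[
\|M\|_{(\epsilon)}=\min_{M=M_1+M_2}\Big\{\|M_1\|_F+\frac{L\sqrt p}{\epsilon}\|M_2\|_\infty\Big\}.
\]

\begin{lemma}\label{lm:factor}
For $0<\epsilon\le1$, there is a map $R\mapsto(A,Y)$ from $\C$ to pairs of symmetric matrices such that the rows of $A$ have length $\sqrt2$, $\|Y\|_\infty\le2$, and
\[
\|A^2-I+Y-R\|_\infty\le\epsilon,\qquad \|A-A'\|_F+\|Y-Y'\|_F\le C\|R-R'\|_{(\epsilon)}.
\]
\end{lemma}

\pf{Lemma \ref{lm:factor}}
Let $\chi(t)=\sigma(t)-\sigma(-t)$. The identity $\sigma(t)=t-1+\sigma(2-t)$ shows that $0<\chi'\le1$ and $|\chi(t)-t|\le1$. Let $\ell$ be a primitive of $x\mapsto\epsilon\chi(x/\epsilon)$, and let $S$ minimize $\sum_{i,j}\ell\{(R-S)_{ij}\}+H(S)$ over $\C$. Put $Z=(R-S)/\epsilon$, $Y=\epsilon\chi(Z)$ entrywise, and $A=(I+S)^{1/2}$. Then $(S,Y)$ is a $1$-pair, and all claims but the last are immediate.

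For $0\le t\le1/2$ we have $\sigma'(t)\le e^{-L/2}\le1/p$. For $t\ge1/2$, the bound $\sigma''\le L\sigma'$ gives $\chi(t)\ge\int_{t-1/L}^t\sigma'\ge\sigma'(t)/(eL)$. Thus $\sigma'(|t|)\le1/p+2eLt\chi(t)$ for all $t$, and \eqref{eq:e1} yields
\[
\sum_{i,j}\sigma'(|Z_{ij}|)\le p+2eL\epsilon^{-2}\ip Y{R-S}\le CpL^2/\epsilon^2 .
\]
By the mean value theorem, $(Y-Y')_{ij}=w_{ij}(R-R'-S+S')_{ij}$, where $0<w_{ij}\le1$ and $w_{ij}\le2\sigma'(|Z_{ij}|)+2\sigma'(|Z_{ij}'|)$. So $\sum w_{ij}\le CpL^2/\epsilon^2$. By \eqref{eq:e2},
\[
\sum_{i,j}\frac{(Y-Y')_{ij}^2}{w_{ij}}+4\|A-A'\|_F^2\le\ip{Y-Y'}{R-R'}.
\]
The Cauchy--Schwarz inequality now bounds the left side by $\sum w_{ij}(R-R')_{ij}^2\le C\|R-R'\|_{(\epsilon)}^2$. \quad$\square$

\begin{lemma}\label{lm:sketch}
Let $1/n\le\epsilon\le1$ and let $M\ge1$ be an integer. Using a fresh shared seed, the holder of $R\in\C$ can send $CML^2$ bits with the following property. A receiver who holds $R'\in\C$ with $\|R-R'\|_{(\epsilon)}\le\epsilon\sqrt M$ obtains $V$ such that $\|V-R\|_\infty\le C_2\epsilon$ with probability at least $1-e^{-5L}$. Here $C_2\ge1$ is an absolute constant.
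\end{lemma}

\pf{Lemma \ref{lm:sketch}}
We use the sign sketch of Alon, Matias and Szegedy (1999). Suppose that the sender has a vector $z$ and the receiver has $z'$. For independent random sign vectors $\xi_1,\ldots,\xi_M$, the sender transmits unbiased random roundings $y_l$ of $\ip{\xi_l}z$ to adjacent points of $\epsilon\mathbb Z$. The receiver forms
\[
\tilde z=z'+\frac1M\sum_l\xi_l\,(y_l-\ip{\xi_l}{z'}).
\]
Then $\E\tilde z=z$ and ${\rm Cov}(\tilde z)\preceq M^{-1}(3|z-z'|^2+\epsilon^2)I$.

Both parties apply Lemma \ref{lm:factor}. Let $m=\lceil\epsilon^{-2}\rceil$, and let $G$ be a shared $p\times m$ matrix of independent random signs divided by $\sqrt m$. Apply the sketch twice to $(z,z')=(AG,A'G)$, obtaining $U_1$ and $U_2$, and once to $(Y,Y')$, obtaining $\tilde Y$. The three sketches use independent randomness. Given $G$, the matrix $U_1U_2^\top-I+\tilde Y$ has mean $AGG^\top A-I+Y$. Its $(i,j)$ entry has conditional variance at most
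\[
\Gamma\{|(AG)_{i\cdot}|^2+|(AG)_{j\cdot}|^2\}+m\Gamma^2+C\epsilon^2,\qquad \Gamma=\frac{3\|(A-A')G\|_F^2+\epsilon^2}M.
\]
For any fixed matrix $Q$ we have $\E\|QG\|_F^4\le3\|Q\|_F^4$. Hence $\E\Gamma^2\le C\epsilon^4$, and the expected conditional variance is at most $C\epsilon^2$. Moreover, $(AGG^\top A)_{ij}$ has mean $(A^2)_{ij}$ and variance at most $12/m$. Each entry therefore estimates $R_{ij}$ with mean squared error at most $C\epsilon^2$.

Let $V$ be the entrywise median of $CL$ independent repetitions. The inequalities of Markov and Hoeffding and a union bound give the stated accuracy. Each $y_l/\epsilon$ is an integer bounded by a fixed power of $np$, so it takes $CL$ bits. \quad$\square$

\pf{Theorem \ref{th:bitsU}}
Put $\lambda_l=2^{1-l}$ and $\epsilon_l=\lambda_l/(4C_2)$. For a large constant $\tau$, let $l^*$ be the first $l\ge0$ with $\lambda_l^2<\tau L^3/n_b$. Then $l^*\le CL$, and $1/n\le\epsilon_l\le1$ for $l<l^*$. For each $l<l^*$, site 1 sends the message of Lemma \ref{lm:sketch} with $R=\hat R_1$, $\epsilon=\epsilon_l$ and $M=\lfloor cpb/L^3\rfloor$, using independent seeds. For small $c$ these messages total at most $pb$ bits, and they can be sent together.

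Site 2 starts from $V_0=0$. Given $V_l$, it soft-thresholds the entries at level $\lambda_l$ to obtain $D_l$. If $l<l^*$, it chooses $R'\in\C$ nearest to $\hat R_2+D_l$ in $\|\cdot\|_{(\epsilon_l)}$, decodes message $l$ to obtain $V$, and sets $V_{l+1}=V-\hat R_2$. The output is $\hat D=[D_{l^*}]_2$.

Work on the event \eqref{eq:conc}. We show by induction that $\|V_l-D\|_\infty\le\lambda_l$. This holds for $l=0$. If it holds for $l$, then entrywise
\begin{equation}\label{eq:soft}
|D_l-D|\le\min(|D|,2\lambda_l).
\end{equation}
Let $l<l^*$. Since $\hat R_1\in\C$, the choice of $R'$ gives
\[
\frac{\|\hat R_1-R'\|_{(\epsilon_l)}^2}{\epsilon_l^2}\le\frac4{\epsilon_l^2}\Big(\|D-D_l\|_F+\frac{L\sqrt p\,\delta}{\epsilon_l}\Big)^2
\le Cp\Big(s\lambda_l^{-q}+\frac{L^3}{n\lambda_l^4}\Big)\le\frac{Cpb}{L^3}\Big(\frac1{C_1}+\frac1{\tau^2}\Big).
\]
This is at most $M$ when $C_1$ and $\tau$ are large. Lemma \ref{lm:sketch}, applied conditionally on the data and the earlier rounds, gives $\|V_{l+1}-D\|_\infty\le\lambda_l/4+\delta\le\lambda_{l+1}$, except with probability $e^{-5L}$.

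Thus, with probability at least $1-CLe^{-5L}$, the error $|\hat D-D|$ is entrywise at most the symmetric matrix $\min(|D|,2\lambda_{l^*})$. The row sums of this matrix are at most $s(2\lambda_{l^*})^{1-q}$, and its squared Frobenius norm is at most $ps(2\lambda_{l^*})^{2-q}$. On the exceptional event every loss is at most $16p^2$. All the bounds follow. \quad$\square$

\medskip
The proof of Theorem \ref{th:bitsL} needs two lemmas. The first replaces a sample by a matrix with independent errors. Its opening step is the Gaussian cloning used in average-case reductions (Brennan, Bresler and Huleihel, 2018).

\begin{lemma}\label{lm:sim}
Let $d\le n$, $L\le n$ and $\gamma=c_2/(L\sqrt n)$, with $c_2$ a sufficiently small constant. Let $\theta$ be symmetric and block diagonal, with known blocks of size at most $d$, zero diagonal and $\|\theta\|\le1/2$. Suppose that the entries above the diagonal within the blocks are observed with independent $N(0,\gamma^2)$ errors. Without knowing $\theta$, one can generate data whose law is within total variation distance $e^{-5L}$ of $N(0,I+\theta/2)^{\otimes n}$.
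\end{lemma}

\pf{Lemma \ref{lm:sim}}
Let $J=\lceil CL\rceil$. The function
\[
\omega(z)=\Big(1+\frac z2-\frac1{4J}\sum_{l<J}z^{2l}\Big)^{1/2}=\sum_{l\ge0}\omega_lz^l
\]
is analytic on the closed unit disc, because the radicand stays within $3/4$ of $1$. Its coefficients are real, and $|\omega_l|\le2$ by Cauchy's estimate.

Consider one block, say of size $d$. Let $W,\Xi_0,\ldots,\Xi_{J-1}$ be independent $d\times n$ matrices with independent centered Gaussian entries, of variance $1$ for $W$ and $1/(4J)$ for the others. Define
\[
V_J=0,\qquad V_l=\omega_lW+\theta V_{l+1}+\Xi_l .
\]
The columns of each $V_l$ are i.i.d.\ Gaussian with covariance at most $CI$. Those of $V_0$ have covariance
\[
\Big(\sum_{l<J}\omega_l\theta^l\Big)^2+\frac1{4J}\sum_{l<J}\theta^{2l},
\]
which is within $C2^{-J}$ of $I+\theta/2$ in spectral norm. By Pinsker's inequality, the matrices $V_0$ of all the blocks together are within total variation distance $C\sqrt{np}\,2^{-J}\le e^{-5L}/2$ of the target. By \eqref{eq:rm} and $d,L\le n$, we have $\|V_l\|^2\le C_3n$ for all levels and blocks, except with probability $e^{-5L}/2$.

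It remains to run the recursion without $\theta$. The sample mean is sufficient for a normal mean, so one $N(\theta_e,\gamma^2)$ observation can be turned into $2J$ independent $N(\theta_e,2J\gamma^2)$ observations. The diagonal of $\theta$ is known. We can thus form $J$ matrices $\theta+\sqrt{2J}\gamma Z_l$, where all entries of all the $Z_l$ are independent and standard normal. Given the past, the rows of $\sqrt{2J}\gamma Z_lV_{l+1}$ are independent with law $N(0,2J\gamma^2V_{l+1}^\top V_{l+1})$. If $\|V_{l+1}\|^2\le C_3n$ and $c_2$ is small, this known covariance is at most $I/(4J)$. Adding Gaussian rows with the complementary covariance to $(\theta+\sqrt{2J}\gamma Z_l)V_{l+1}$ produces exactly the conditional law of $\theta V_{l+1}+\Xi_l$. The simulated and ideal recursions can therefore be coupled until a norm bound fails. \quad$\square$

\medskip
The second lemma is a Gaussian form of the $\ell_\infty$ gap bound of Bar-Yossef et al.\ (2004); see also Braverman et al.\ (2016). The proof combines their Hellinger argument with the Fisher information bound of Barnes, Han and \"Ozg\"ur (2020).

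\begin{lemma}\label{lm:shift}
Let $\theta\sim N(0,a^2I_N)$ and $Z\sim N(0,I_N)$ be independent, and let $0<\gamma,h\le a$. Site 1 holds $\theta+w$ and site 2 holds $\theta+\gamma Z$. They exchange at most $B\ge1$ bits, and a designated site produces an output with law $P_w$. For every $w\in\mathbb R^N$ and all signs $\zeta_j$,
\[
\frac1N\sum_{j=1}^N\TV(P_w,P_{w+h\zeta_je_j})\le C\Big(\frac ha+\frac h\gamma\sqrt{\frac BN}\Big),
\]
where $e_1,\ldots,e_N$ is the standard basis.
\end{lemma}

\pf{Lemma \ref{lm:shift}}
We may absorb $w$ and the signs into the procedure and condition on the shared seed. After the input of site 2 is multiplied by $\varrho=a/(a^2+\gamma^2)^{1/2}$, the two unshifted inputs have the law of $(t+vZ_1,t+vZ_2)$. Here $t\sim N(0,\varrho a^2I)$, the vectors $Z_1,Z_2$ are standard normal, all three are independent, and $v^2=(1-\varrho)a^2\ge\gamma^2/4$. Also $\varrho\ge1/2$.

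Let $Q_{t,t'}$ be the law of the transcript $\Pi$ for the inputs $(t+vZ_1,t'+vZ_2)$. Each message depends only on its sender's input and the earlier messages, so $Q_{t,t'}(\pi)=\alpha_\pi(t)\beta_\pi(t')$ for some nonnegative functions. With $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, the arithmetic-geometric mean inequality gives
\begin{align*}
d_H^2(Q_{t,t},Q_{t',t})+d_H^2(Q_{t,t'},Q_{t',t'})&=4-2\sum_\pi\sqrt{\alpha_\pi(t)\alpha_\pi(t')}\,\{\beta_\pi(t)+\beta_\pi(t')\}\\
&\le2d_H^2(Q_{t,t},Q_{t',t'}).
\end{align*}
Let $I_j(t)$ be the Fisher information of $t\mapsto Q_{t,t}$ in coordinate $j$. Since $\TV\le d_H$,
\begin{equation}\label{eq:tv}
\TV(Q_{t,t},Q_{t+he_j,t})\le\int_0^h I_j(t+ue_j)^{1/2}\,du .
\end{equation}
The score of the two inputs is $\xi=(Z_1+Z_2)/v$, and $\sum_jI_j(t)=\E|\E(\xi\mid\Pi)|^2$. Jensen's inequality gives
\[
\exp\ip y{\E(\xi\mid\Pi=\pi)}\le\frac{\exp(|y|^2/v^2)}{Q_{t,t}(\pi)}\qquad\text{for all }y.
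\]
Hence $|\E(\xi\mid\Pi=\pi)|^2\le4v^{-2}\log\{1/Q_{t,t}(\pi)\}$, and $\sum_jI_j(t)\le CB/\gamma^2$ for every $t$. Averaging over $t$, a change of measure and the Cauchy--Schwarz inequality give $\E I_j(t+ue_j)^{1/2}\le C\{\E I_j(t)\}^{1/2}$ for $|u|\le a$. The average of \eqref{eq:tv} over $t$ and $j$ is therefore at most $C(h/\gamma)\sqrt{B/N}$.

Given $t$ and $\Pi$, the law of the input and private randomness of site 2 is not affected by a shift at site 1. This proves the lemma if site 2 produces the output. If site 1 does, replace $t$ by $t-he_j$ in the shifted model. This costs at most $Ch/a$ in total variation and moves the shift, with its sign reversed, to site 2. The same argument then applies. \quad$\square$

\pf{Theorem \ref{th:bitsL}}
Either site may produce the output, so by symmetry let $n_2=n$. Put $d=\lceil n_b\rceil\in[2,n]$ and $p_0=d\lfloor p/d\rfloor$. Divide the first $p_0$ variables into blocks of size $d$, and leave the others independent. Call the $N=p_0(d-1)/2\ge pn_b/8$ pairs within blocks {\em edges}, and identify vectors indexed by edges with symmetric matrices. Set
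\[
\gamma=\frac{c_2}{L\sqrt n},\qquad a=\frac{c_2}{L\sqrt{n_b}},\qquad h=c_3a,\qquad k=\lfloor sn_b^{q/2}\rfloor\in[1,d].
\]
With $B=pb$ we have $(h/\gamma)^2B/N\le8c_3^2\,nb/n_b^2=8c_3^2$. For small $c_3$, the bound of Lemma \ref{lm:shift} is thus at most $1/8$.

Call a set $\omega$ of edges {\em admissible} if all its degrees are at most $k$. Draw $\theta\sim N(0,a^2I_N)$ and independent random signs $\zeta_e$. Let $w_e=h\zeta_e1_{\{e\in\omega\}}$ and
\[
R_1=I+(\theta+w)/2,\qquad R_2=I+\theta/2 .
\]
Since $a^2(d+L)\le3c_2^2$, \eqref{eq:rm} shows that $\|\theta\|,\|w\|\le1/2$, except with probability $e^{-5L}$. On this event $(R_1,R_2)\in\G_q(s)$ for admissible $\omega$, because $k(h/2)^q\le s$.

Any $b$-bit procedure can be run in the setting of Lemma \ref{lm:shift}. Site 1 knows $R_1$ and draws its own sample, acting arbitrarily if $R_1\notin\C$. Site 2 generates its sample by Lemma \ref{lm:sim}. Flag the edge $e$ if $|\hat D_e|>h/4$, using the entry above the diagonal. An {\em error} is a flagged edge outside $\omega$ or an unflagged edge in $\omega$. Let $\mathcal E$ be the maximum, over admissible $\omega$, of the expected number of errors.

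Put $m=\lceil p_0k/16\rceil\le N$, and let $\Omega_j$ be the collection of admissible sets of size $j$. An admissible set of size $j<m$ has at most $2j/k$ vertices of degree $k$. The number of edges that cannot be added to it is at most
\[
j+2j(d-1)/k\le4j(d-1)/k\le N/2.
\]
Hence $\Omega_m$ is not empty and $m|\Omega_m|\ge N|\Omega_{m-1}|/2$. Apply Lemma \ref{lm:shift} for each value of the signs, comparing each $\omega\in\Omega_m$ with $\omega\setminus\{e\}$. This gives
\[
|\Omega_m|(m-\mathcal E)\le\sum_{\omega\in\Omega_m}\sum_{e\in\omega}{\rm pr}_\omega(e\text{ is flagged})\le|\Omega_{m-1}|\Big(\mathcal E+\frac N8\Big).
\]
Therefore $m-\mathcal E\le2\mathcal E+m/4$, that is, $\mathcal E\ge m/4$.

The exceptional event and the simulation error change the expected number of errors by at most $2p^2e^{-5L}\le m/8$. So for some pair in $\G_q(s)$, with true Gaussian samples, the expected number of errors is at least $m/8\ge cpk$. Each error implies $|\hat D_e-D_e|\ge h/4$. Using $\|M\|_{\ell_1}\ge p^{-1}\sum_{i,j}|M_{ij}|$ and Jensen's inequality, we conclude that
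\[
\E\|\hat D-D\|_F^2\ge cpkh^2,\qquad \E\|\hat D-D\|_{\ell_1}^2\ge ck^2h^2 .
\]
Since $k\ge sn_b^{q/2}/2$ and $h^2=c_2^2c_3^2/(L^2n_b)$, the theorem follows. \quad$\square$

\end{document}
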